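# The Price of a Short Queue in Online Resource Allocation: Regret, Backlog, and Oscillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online methods with long-term constraints can keep their queues short by oscillating between slack and violation. We determine how much of this oscillation is unavoidable. Consider adversarial convex costs and constraints under Slater's condition, and benchmarks with path length $V$ whose own queues never exceed $B$. For a learner with queue limit $Q$, the optimal dimension-free dynamic regret is of order $\sqrt{(1+V)T}+B^{4/3}(1+V)^{1/3}T^{2/3}/Q$. At regret $R$, the least total movement is of order $(1+V)(T/R)^{2^k/(2^k-1)}$, where $k=\lfloor Q/B\rfloor$. The upper and lower bounds match up to constants for fixed $k$, away from the jumps of this staircase, and for all $Q\gtrsim B\log\log T$. A single first-order method with noisy cost gradients attains them.

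## I. Introduction

In online resource allocation, a learner chooses an action $X_t$ in each slot $t\in[T]$. It then learns about a convex cost $f_t$ and a convex constraint $g_t$. If the system has a buffer, a violation can be made up later. The quantity to control is then the queue $Q_t=[Q_{t-1}+g_t(X_t)]_+$.

Tampubolon and Boche [1] studied performance measures that exclude such compensation. In their simulations, the method with the shortest queue swung rapidly between slack and violation, which they considered unacceptable because of switching costs. This raises a question about all online methods. *Does a short queue force oscillation, and which combinations of regret, queue length and movement are possible?*

**Our Contribution.** We answer the question in the minimax sense (Theorem 1). The benchmark may use a buffer of size $B$, and the learner has one of size $Q$. For fixed $B$ and a static benchmark, the answer has three consequences.

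- *Oscillation is forced.* At regret of order $T^{2/3}$, an unconstrained learner needs movement $T^{1/3}$. With $\lfloor Q/B\rfloor=1,2,3$, the necessary and sufficient movement is $T^{2/3}$, $T^{4/9}$, $T^{8/21}$. The excess disappears once $Q/B$ is of order $\log\log T$.
- *A bounded queue costs regret $\Theta(T^{2/3})$*, however much the learner moves.
- *The shortest queue compatible with $O(\sqrt T)$ regret is $\Theta(T^{1/6})$.*

**Relation to Prior Works.**

| Reference | Benchmark is feasible | Slater | Regret | Violation | Movement |
|---|---|---|---|---|---|
| [2] | in every slot | yes | $O(\sqrt T)$ | $O(\sqrt T)$, signed | – |
| [3] | in every slot | no | $O(\sqrt T)$ | $O(\sqrt T\log T)$, clipped | – |
| [4] | on windows of length $K$ | no | $O(KT/v+\sqrt T)$ | $O(\sqrt{vT})$, signed | – |
| This paper | up to a queue $B$ | yes | optimal | queue at most $Q$ | optimal |

Here $v$ is a tuning parameter. The closest benchmark to ours is that of [4]. For constraints bounded by one, it is contained in ours with $B=K$. Some such restriction is needed, by the impossibility result of [5]. The saddle-point method that oscillated in [1] is from [6]. Recent work treats noisy constraint values [7] and constrained problems with memory [8]. Without constraints, the optimal dynamic regret is known [9], and movement budgets are studied in [10], [11]. I know of no earlier result that determines the joint trade-off.

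Several ingredients have precedents. Tightening constraints is classical [12]. Averaging an iterate with a slower anchor appears in the Lookahead optimizer [13]. Doubly exponential grids appear in batched bandits [14]. Proposition 10 repeats a dilemma in the spirit of [5] on a small scale.

**Basic Notions and Notations.** All norms are Euclidean, and $\Pi$ is the projection onto the feasible set. For an integer $k\ge1$ and $a\in(0,1]$, put
$$\alpha_k=\frac{2^k}{2^k-1}\in(1,2],\qquad \rho_j(a)=a^{(2^k-2^j)/(2^k-1)}\quad(0\le j\le k).$$
This *ladder* is nondecreasing in $j$ and satisfies
$$\rho_0=a,\qquad\rho_k=1,\qquad\rho_{j+1}=a^{-\alpha_k}\rho_j^2.\tag{1}$$
We often use the following inequality, valid for every $u$ in the feasible set:
$$\tfrac12\|\Pi(z-v)-u\|^2\le\tfrac12\|z-u\|^2-\langle v,z-u\rangle+\tfrac12\|v\|^2.\tag{2}$$

## II. Problem Formulation

### A. Online Learning with Queues

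The feasible set $\mathcal X\subset\mathbb R^D$ is compact and convex, with diameter at most one. An *instance* is a sequence of costs $f_t$ and constraints $g_t^1,\dots,g_t^N$, fixed in advance.

**Assumption 1.** All these functions are convex, with subgradients of norm at most one on $\mathcal X$, and $|g_t^i|\le1$. There is a point $\hat x\in\mathcal X$, unknown to the learner, with $g_t^i(\hat x)\le-\epsilon$ for all $t$ and $i$.

### B. Noisy First-order Feedback

After playing $X_t$, the learner observes the values $g_t^i(X_t)$, subgradients $\nabla g_t^i(X_t)$, and an estimate $\hat v_t$. Conditionally on the past, $\hat v_t$ has mean $\nabla f_t(X_t)$ and $\mathbb E\|\hat v_t\|^2\le G^2$. The learner therefore knows the affine minorants
$$\ell_t^i(y)=g_t^i(X_t)+\langle\nabla g_t^i(X_t),y-X_t\rangle\le g_t^i(y).$$

### C. Performance Measures and Our Goal

For a sequence $x=(x_t)$ in $\mathcal X$, define
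$$\operatorname{Que}(x)=\max_{i,I}\sum_{t\in I}g_t^i(x_t),\qquad \operatorname{Mov}(x)=\sum_{t<T}\|x_{t+1}-x_t\|.$$
Here $I$ ranges over all intervals of $[T]$, including the empty one. Thus $\operatorname{Que}(x)$ is the largest value that any queue reaches. We write $\operatorname{Mov}(x;I)$ for the movement within $I$.

For an integer $B\ge1$ and $V\ge0$, a *benchmark* is a sequence $u$ in $\mathcal X$ with $\operatorname{Que}(u)\le B$ and $\operatorname{Mov}(u)\le V$. This includes the per-slot constrained minimizers used in [1], whenever their path length is at most $V$. The dynamic regret is $\operatorname{Reg}(u)=\sum_t(f_t(X_t)-f_t(u_t))$.

**Definition 1.** The triple $(R,Q,M)$ is *achievable* if, for every $D$ and $\mathcal X$, some possibly randomized learner satisfies
$$\mathbb E\operatorname{Reg}(u)\le R,\qquad\mathbb E\operatorname{Que}(X)\le Q,\qquad\mathbb E\operatorname{Mov}(X)\le M$$
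for every instance that has a benchmark and every benchmark $u$.

Put
$$W=1+V,\qquad a_*=\Big(\frac{BW}{T}\Big)^{1/3},\qquad R_*=\sqrt{WT}+\frac BQ\,a_*T,\qquad k_T=\lceil\log_2(1+\log_2T)\rceil.$$
Throughout, we assume a long horizon: $T\ge36B^4W$.

**Theorem 1.** *Fix $N\ge1$, $G\ge1$ and $\epsilon\in(0,1/8]$. Consider either of the following cases.*

*(a) $k(B+1)+1+1/\epsilon\le Q\le(k+1-\theta)B$ for an integer $k\ge1$ and some $\theta\in(0,1)$. Put $\alpha=\alpha_k$.*

*(b) $Q\ge6Bk_T+2/\epsilon$. Put $\alpha=1$.*

*There are $c,C>0$ such that the following holds for all $0<R\le cT$.*

1. *If $R\ge CR_*$ and $M\ge CW(T/R)^\alpha$, then $(R,Q,M)$ is achievable, and the queue bound holds surely.*
2. *If $(R,Q,M)$ is achievable, then $R\ge cR_*$ and $M\ge cW(T/R)^\alpha$. This holds even if the learner observes all past functions exactly.*

*The constants depend only on $N,G,\epsilon$ and, in case (a), polynomially on $k$ and $1/\theta$.*

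## III. Algorithm Design

The method has parameters $n,k\in\mathbb N$ and $\delta_0\in(0,1]$. Set
$$b=\begin{cases}B+1,&\delta_0\ge a_*,\\2B+1,&\delta_0<a_*,\end{cases}\qquad H=\lceil4B/\epsilon\rceil,\qquad\Lambda=2/\epsilon,\qquad C_0=2048(4N+1)/\epsilon^2.$$
It runs in phases. Each phase has a parameter $\delta$, which determines $a=\max\{\delta,a_*\}$ and the step size $\eta=W/(\delta T)$.

### A. Dual Variable Update

Constraint $i$ has a virtual queue $q^i$ and an integer *state* $h^i$, which follows $q^i/b$ with hysteresis. A state $h$ determines a price, a scale and a tolerance:
$$\lambda(h)=\Lambda\min\{h/n,1\},\qquad s(h)=\rho_{[h-n+1]_+}(a),\qquad\mu(h)=\epsilon s(h)/4.$$
As the state grows, the price first rises to $\Lambda$. From state $n$ on, the learner also retreats towards a safe point, by amounts that climb the ladder. At the start of slot $t$, the requested and the actual retreat are
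$$\tilde r_t=\max\big(\{\delta\}\cup\{s(h^i):h^i\ge n\}\big),\qquad r_t=\max\{\tilde r_\tau:\ \tau\ge1,\ t-H<\tau\le t\}.$$

### B. Primal Variable Update

The learner keeps an iterate $Z$, an estimate $S$ of a safe point, and one anchor $Y^i$ per constraint. It uses two operations besides gradient steps.

*Merging.* After every change of $Z$, of a state, or of $\delta$, it runs the following loop. While some $i$ has $\|Z-Y^i\|>\mu(h^i)/4$, replace both $Z$ and $Y^i$ by their midpoint.

*Cutting.* Suppose $h^i=h$ is about to increase in slot $t$. We call this a *rise*. Let $t_0<t$ be the last slot in which $h^i$ changed or which ended with $q^i=0$, and let $t_0=0$ if there is none. The *window* of the rise is $I=(t_0,t]$. Define the affine function
$$\chi(y)=\frac1{|I|}\Big(\sum_{\tau\in I}\big[(1-r_\tau)\ell^i_\tau(y)-\tfrac\epsilon4r_\tau\big]-B\Big).$$
If $\chi(Z)\ge\mu(h)/2$, replace $Z$ by $\Pi(Z-\frac{\mu(h)}2\nabla\chi)$. Otherwise do nothing.

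**Algorithm 1.** Start with $Z=S=Y^1=\dots=Y^N\in\mathcal X$, $q^i=h^i=0$, $\delta=\delta_0$, and a counter $\Sigma=0$. Let $Z_t,S_t,\lambda_t^i$ denote values at the start of slot $t$. In that slot:

1. Play $X_t=(1-r_t)Z_t+r_tS_t$.
2. Set $Z\leftarrow\Pi(Z-\eta v_t)$, where $v_t=(1-r_t)\big(\hat v_t+\sum_i\lambda_t^i\nabla g_t^i(X_t)\big)$.
3. Let $e_t=\max_i[\ell_t^i(S_t)+\epsilon/2]_+$. If $e_t>0$, set $S\leftarrow\Pi(S-\frac\epsilon2\nabla g^i_t(X_t))$ for a maximizing $i$.
4. For each $i$ in turn, let $\hat g_t^i=g_t^i(X_t)-e_t$ and set $q^i\leftarrow[q^i+\hat g_t^i]_+$.
   - If $q^i\ge(h^i+1)b$, apply the cutting rule, add $s(h^i)^2$ to $\Sigma$, and increase $h^i$ by one.
   - Otherwise, if $h^i\ge1$ and $q^i\le(h^i-1)b$, decrease $h^i$ by one.
5. If $\Sigma\ge C_0W$, start a new phase with $\delta\leftarrow\min\{2\delta,1\}$ and $\Sigma\leftarrow0$.

The design rests on one fact, proved in Lemma 5. With few exceptions, a rise at scale $s$ reduces the squared distance to every benchmark by order $s^2$. This progress pays for the change of price and for the next rung of the ladder.

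## IV. Performance Analysis

In this section, $O(\cdot)$ hides only factors depending on $N,G,\epsilon$.

### A. Constraint Violation Analysis

**Lemma 2.** *We have $\sum_te_t\le1/\epsilon$ and $\operatorname{Mov}(S)\le2/\epsilon$. Moreover, $\hat g_t^i\in[-2,1]$ and*
$$\hat g_t^i\le(1-r_t)\ell_t^i(Z_t)-\epsilon r_t/2.\tag{3}$$

The proof is in the Appendix. Since $b\ge2$, induction gives three properties of the states. At the end of every slot, $q^i<(h^i+1)b$. If $h^i\ge1$, then also $q^i>(h^i-1)b$. Immediately after a change of state, $q^i\le h^ib+1$.

**Lemma 3.** *The states never exceed $n+k-1$, and $\operatorname{Que}(X)\le(n+k-1)b+1+1/\epsilon$.*

*Proof.* If $h^i=n+k-1$ at the start of a slot, then $r_t=1$ by (1), so $\hat g_t^i<0$ by (3). Thus $q^i$ does not grow in this state, and $q^i\le(n+k-1)b+1$ always. By induction, the true queue is at most $q^i+\sum_{\tau\le t}e_\tau$. ∎

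For the same reason, no rise occurs when $\delta=1$. Number the phases that contain a slot by $p=0,\dots,m$. Let $\delta_p,a_p,\eta_p$ be their parameters and $\Sigma_p$ their final counters. Then
$$\delta_p=2^p\delta_0\ \text{ and }\ \Sigma_p\ge C_0W\quad(p<m),\qquad\delta_m\le2^m\delta_0,\qquad\Sigma_p\le C_0W+N\quad(p\le m).\tag{4}$$

### B. Lyapunov Analysis

Fix a benchmark $u$. The next lemma, also proved in the Appendix, is the only place where we use its queue bound.

**Lemma 4.** *For weights $\omega_t\ge0$ with $\omega_0=0$,*
$$\sum_t\omega_tg_t^i(u_t)\le B\sum_t[\omega_t-\omega_{t-1}]_+.\tag{5}$$
*For every interval $I$,*
$$\sum_{t\in I}(1-r_t)g_t^i(u_t)\le B+\frac\epsilon4\sum_{t\in I}r_t.\tag{6}$$

*Primal Dynamic.* We use the energy
$$\mathcal E(y)=\tfrac12\|Z-y\|^2+\tfrac12\sum_i\|Y^i-y\|^2.$$
On $\mathcal X$, it lies in $[0,(N+1)/2]$ and is $(N+1)$-Lipschitz. A merge with anchor $i$ lowers it by exactly $\|Z-Y^i\|^2/4\ge\mu(h^i)^2/64$. In particular, the merging loop terminates.

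**Lemma 5.** *With sums taken over the slots of phase $p$,*
$$\eta_p\sum_t\langle v_t,Z_t-u_t\rangle\le4NW-\frac{\epsilon^2}{1024}\Sigma_p+\frac{\eta_p^2}2\sum_t\|v_t\|^2.$$

*Proof.* Consider a rise of constraint $i$ from state $h$ in slot $t$, with window $I$. Write $s=s(h)$ and $\mu=\mu(h)$. By (6), $\chi(u_t)\le\operatorname{Mov}(u;I)$. Also $\|\nabla\chi\|\le1$. If the cut is performed, then (2) shows that $\mathcal E(u_t)$ changes by at most
$$-\tfrac\mu2\big(\chi(Z)-\chi(u_t)\big)+\tfrac{\mu^2}8\le-\tfrac{\mu^2}8+\operatorname{Mov}(u;I).\tag{7}$$

Call the rise *exceptional* if $I$ begins before the phase, or if $s=a_*$ and $|I|>B/a_*$. The windows of one constraint are disjoint. Hence exceptional rises contribute at most $N(1+Ta_*^3/B)\le2NW$ to $\Sigma_p$.

Now let the rise be non-exceptional. Suppose anchor $i$ was not merged between the start of $I$ and the cutting test. We show that the cut is performed.

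The current $Z$ and all $Z_\tau$ with $\tau\in I$ lie within $\mu/4$ of the same anchor. The virtual queue is not truncated at zero during $I$, so $\sum_{\tau\in I}\hat g_\tau^i\ge b-1$. With (3), this gives
$$\chi(Z)\ge\frac{b-1-B}{|I|}+\frac\epsilon4\min_{\tau\in I}r_\tau-\frac\mu2.$$
If $h\ge n$ or $a=\delta$, then $r_\tau\ge s$ on $I$, and the second term is at least $\mu$. Otherwise $s=a_*>\delta_0$. Then $b=2B+1$ and $|I|\le B/a_*$, so the first term is at least $\mu$. In both cases $\chi(Z)\ge\mu/2$.

Each non-exceptional rise therefore has its own merge or cut. This lowers the energy by at least $\mu^2/64=\epsilon^2s^2/1024$, up to the error term in (7).

Telescope $\mathcal E(u_t)$ over the phase, using (2) for the gradient steps. The initial energy and the changes of $u_t$ contribute at most $(N+1)W$. The errors in (7) total at most $NV$. Including the exceptional rises in $\Sigma_p$ costs at most $NW$. These three terms sum to at most $4NW$. ∎

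*Dual Dynamic.* Let $U$ be the total number of rises, and let $J=\sum_{t<T}[\tilde r_{t+1}-\tilde r_t]_+$.

**Lemma 6.** *We have $U=O(W\sum_pa_p^{-2})$ and $J=O(W\sum_pa_p^{-\alpha_k})$. The total increase and the total decrease of $r$ are each at most $J$, and $\sum_t(r_t-\tilde r_t)\le HJ$.*

*Proof.* Each rise adds at least $a_p^2$ to $\Sigma_p$. Within a phase, $\tilde r$ increases only through a rise to a state $h+1\ge n$. By (1), the increase is at most $s(h+1)=a_p^{-\alpha_k}s(h)^2$. A change of phase adds at most one. The first two claims now follow from (4).

Next, $r_{t+1}-r_t\le[\tilde r_{t+1}-\tilde r_t]_+$. Both sequences start at their minimum $\delta_0$, so neither decreases in total by more than it increases. Finally, $r_t-\tilde r_t$ is at most the total decrease of $\tilde r$ during the last $H$ slots. ∎

**Lemma 7.** $\displaystyle\sum_{i,t}\lambda_t^i\big[(1-r_t)g_t^i(u_t)-\hat g_t^i\big]\le\frac\Lambda n(B+b+3)U+NB\Lambda J.$

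*Proof.* A rise increases one price by at most $\Lambda/n$. Apply (5) with $\omega_t=(1-r_t)\lambda_t^i$, and use Lemma 6. This bounds the terms containing $u$ by $B\Lambda U/n+NB\Lambda J$.

For the other terms, write $\lambda(h)=\frac\Lambda n\sum_{l=1}^n\mathbf 1\{h\ge l\}$. Consider a maximal run of slots that start with $h^i\ge l$. It begins just after a rise, with $q^i\le lb+1$. Each of its slots except possibly the last ends with $q^i>(l-1)b\ge0$. So $\hat g^i_t$ sums to at least $-(b+1)-2$ over the run. Over all $i$ and $l$, there are at most $U$ runs. ∎

### C. Dynamic Regret and Movement Bounds

**Theorem 8.** *Suppose $\delta_0\ge\max\{a_*/n,\ a_*^{3-\alpha_k},\ \sqrt{W/T}\}$. Then, for every benchmark $u$,*
$$\mathbb E\operatorname{Reg}(u)=O(\delta_0T),\qquad\mathbb E\operatorname{Mov}(X)=O(W\delta_0^{-\alpha_k}).$$

*Proof. Regret.* Convexity and (3) give
$$f_t(X_t)-f_t(u_t)\le(1-r_t)\langle\nabla f_t(X_t),Z_t-u_t\rangle+r_t,$$
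$$0\le(1-r_t)\big[\langle\nabla g_t^i(X_t),Z_t-u_t\rangle+g_t^i(u_t)\big]-r_t/\Lambda-\hat g_t^i.$$
Multiply the second line by $\lambda_t^i$, sum over $i$, and add the first line.

This produces the term $r_t(1-\sum_i\lambda_t^i/\Lambda)$. It is nonpositive if some $h^i\ge n$. Otherwise $\tilde r_t=\delta$. In both cases it is at most $\delta_m+r_t-\tilde r_t$.

The noise has conditional mean zero, so Lemmas 6 and 7 yield
$$\mathbb E\operatorname{Reg}(u)\le\mathbb E\Big[\sum_t\langle v_t,Z_t-u_t\rangle+\delta_mT+O(BU/n+BJ)\Big].$$
Since $BW=Ta_*^3$ and $a_p\ge a_*$, the last term is
$$O\big((m+1)T(a_*/n+a_*^{3-\alpha_k})\big)\le C_1(m+1)\delta_0T,$$
where $C_1=O(1)$.

Divide Lemma 5 by $\eta_p$, and set its quadratic term aside. By (4), a phase $p<m$ contributes at most $-(4N+2)\delta_pT$. The last phase contributes at most $4N\delta_mT$. Adding $\delta_mT$, we obtain at most $(4N+2-2^m)\delta_0T$. Therefore
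$$\mathbb E\operatorname{Reg}(u)\le\delta_0T\sup_{m\ge0}\big[4N+2-2^m+C_1(m+1)\big]+\frac{\eta_0}2\sum_t\mathbb E\|v_t\|^2.$$
The supremum is $O(1)$, and the last term is $O(W/\delta_0)=O(\delta_0T)$.

*Movement.* By Lemmas 2 and 6,
$$\operatorname{Mov}(X)\le\operatorname{Mov}(Z)+\operatorname{Mov}(S)+2J\le\operatorname{Mov}(Z)+O(W\delta_0^{-\alpha_k}).$$
The gradient steps have expected total length $O(\eta_0T)=O(W/\delta_0)$. A cut at scale $s$ has length at most $s\le s^2/\delta_p$. By (4), the cuts also have total length $O(W/\delta_0)$.

For the merges, consider the sum of all pairwise distances among $Z,Y^1,\dots,Y^N$. It starts at zero. A gradient step or cut of length $d$ increases it by at most $Nd$. A merge that moves $Z$ by $d$ lowers it by at least $2d$, by convexity of the norm. The merges thus move $Z$ at most $N/2$ times as far as the other steps do. ∎

## V. Lower Bounds

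Let $(R,Q,M)$ be achievable with exact observation of past functions. Replace each action by its mean over the learner's randomness. All three performance measures are convex in the actions, so the resulting deterministic learner has the same guarantees. We can therefore build a fixed instance by simulating this learner.

Take $\mathcal X=\{(x_0,\dots,x_T):\|x\|\le1/2\}$. Only one constraint is used, and the others are identically $-1$. There are $w=\lfloor W\rfloor$ *epochs*. The benchmark is constant on each, so its movement is at most $V$.

An *idle* slot has $f_t=0$ and $g_t=-1$. All slots after the last epoch are idle. A slot with *demand* $d\in[0,1/8]$ on coordinate $l\ge1$ has
$$g_t=d-y_l,\qquad y_l(x)=(x_0+x_l)/2.$$
We call $y_l(X_t)$ the learner's *service*. Assumption 1 holds with $\hat x=(1/2,0,\dots,0)$.

In each construction, every prefix has a benchmark when it is completed by idle slots. The learner's queue is thus at most $Q$ on every prefix.

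### A. The Unconstrained Bounds

Bounds of this kind are known [9], [10]. We include a proof for completeness.

**Proposition 9.** $R\ge\sqrt{wT/8}$ *and* $1+4M/w\ge T/(8R)$.

*Proof.* Let $g_t=-1$ throughout. Each epoch has $E\le T/w$ blocks of length $L=\lfloor T/(wE)\rfloor$. In block $l$, use $f_t=\pm x_l$. Choose the sign so that the learner's first action in the block has nonnegative cost. Its total cost is then at least $-(L-1)M$. The benchmark with coordinates $\mp1/(2\sqrt E)$ gives
$$R\ge wL\sqrt E/2-(L-1)M.$$
Taking $E=\lfloor T/w\rfloor$, so that $L=1$, proves the first claim.

Now take $E=\max\{1,\lceil(4M/w)^2\rceil\}$. If $E\le T/w$, the display gives $R\ge T/(8\sqrt E)$. If $E>T/w$, the first claim gives the same inequality. Finally, $\sqrt E\le1+4M/w$. ∎

### B. A Short Queue Costs Regret

**Proposition 10.** *If $Q\ge B$, then* $\displaystyle R\ge\frac{B}{700\,Q}(Bw)^{1/3}T^{2/3}-Q$.

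*Proof.* Let $\nu=\lfloor(T/(36Bw))^{1/3}\rfloor\ge1$ and $\Phi(q)=q/2+q^2/(4Q)$. Each epoch has $4\nu^2$ episodes.

Suppose episode $l$ starts with the learner's queue at $q$, and put $\pi=\Phi'(q)\in[1/2,1]$. For $8\nu B$ slots, impose demand $1/(8\nu)$ on coordinate $l$ and cost $\pi y_l$. Let $\sigma$ be the learner's total service in these slots and $\bar q$ its queue afterwards. Then $\bar q\ge q+B-\sigma$. We choose one of two endings, and call the resulting queue $q'$.

- *No relief.* The episode ends, so $q'=\bar q$. The benchmark's coordinate $l$ is $1/(4\nu)$, which serves the demand exactly. The regret is $\pi(\sigma-B)$.
- *Relief.* We append $B$ idle slots, so $q'=[\bar q-B]_+$. The benchmark's coordinate $l$ is zero, and its queue rises to $B$ and returns to zero. The regret is $\pi\sigma$.

All other benchmark coordinates are zero, so its norm is at most $1/2$. The episodes use at most $36\nu^3Bw\le T$ slots.

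For either ending, the regret of the episode is at least
$$\pi(q-q')=\Phi(q)-\Phi(q')+\frac{(q-q')^2}{4Q}.$$
If $\bar q\ge B/2$, the two values of $q'$ differ by at least $B/2$. We choose one with $|q-q'|\ge B/4$. If $\bar q<B/2$, we choose relief. Then $q'=0$ and $\sigma\ge q+B/2$, so the regret is at least $\pi(q-q')+B/4$.

Each episode thus has regret at least $\Phi(q)-\Phi(q')+B^2/(64Q)$. There are $4w\nu^2\ge w(T/(36Bw))^{2/3}$ episodes, and $0\le\Phi\le Q$ on $[0,Q]$. Summation proves the claim. ∎

### C. A Short Queue Forces Oscillation

**Proposition 11.** *Let $Q\le(k+1-\theta)B$ with $k\ge1$ and $\theta\in(0,1)$. Put $\bar R=\max\{R,a_*T\}$, and suppose that $\gamma=1000k^2\bar R/(\theta T)\le1$. Then*
$$M\ge\frac{\theta w}{54k}\,\gamma^{-\alpha_k}.$$

*Proof.* Write $\rho_j=\rho_j(\gamma)$ and $\rho_{-1}=0$. For $0\le j\le k$, let $L_j=\lceil8B/\rho_j\rceil\le9B/\rho_j$.

*Episodes.* Episode $l$ of an epoch consists of stages $0,\dots,j^*$ followed by $B$ idle slots. The index $j^*\le k$ is chosen below. Stage $j$ has $L_j$ slots with demand $B/L_j$ on coordinate $l$. The stages thus deliver the same volume $B$ at increasing rates. The cost is $[y_l]_+$ in stage $0$ and zero elsewhere. An episode takes at most $27kB/\gamma$ slots.

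The benchmark's coordinate $l$ is $\rho_{j^*-1}/4$, and its coordinate $0$ is zero. It serves all stages before $j^*$ and absorbs stage $j^*$ in its buffer. The idle slots then clear the buffer.

Call $\rho_{j^*-1}^2$ the *weight* of the episode. An epoch ends as soon as its total weight reaches one, in which case we call it *full*. Otherwise it ends after $E=\lfloor T\gamma/(27kBw)\rfloor$ episodes. The total weight of an epoch is at most two, whatever indices $j^*$ are chosen. Hence the benchmark lies in $\mathcal X$.

*Choice of $j^*$.* Simulate the learner on all $k+1$ stages. Let $\sigma_j$ be its total service in stage $j$. Its queue bound forces $\sum_j\sigma_j\ge\theta B$.

Put $\beta=\theta B/(2k+1)$. If $\sigma_0\ge\beta$, take $j^*=0$. The learner then pays at least $\beta$.

Otherwise, some $j\ge1$ has $\sigma_j\ge2\beta$, and we take $j^*=j$. The average service is below $\beta/L_0\le\beta/L_j$ in stage $0$ and at least $2\beta/L_j$ in stage $j$. By (1), the learner's movement in this episode is at least
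$$\frac\beta{L_j}\ge\frac{\theta\rho_j}{27k}=\frac{\theta\gamma^{-\alpha_k}}{27k}\,\rho_{j-1}^2.$$
Every full epoch therefore forces movement at least $\theta\gamma^{-\alpha_k}/(27k)$.

*At least half of the epochs are full.* The benchmark's cost in one epoch is at most
$$\frac{L_0}8\sum\rho_{j^*-1}\le\frac{9B}{8\gamma}\cdot\frac2\gamma\le\frac{3B}{\gamma^2}.$$
An epoch that is not full has fewer than $\gamma^{-2}$ episodes with $j^*\ge1$. The learner pays at least $(E-\gamma^{-2})\beta$ in it, and its cost is never negative. If at least $w/2$ epochs were not full, we would have
$$R\ge\frac w2(E-\gamma^{-2})\beta-\frac{3wB}{\gamma^2}\ge\frac{\theta T\gamma}{162k^2}-\frac{4wB}{\gamma^2}\ge6\bar R-4a_*T>R.$$
Here we used $wB\le a_*^3T$ and $\gamma\ge a_*$. This contradiction completes the proof. ∎

## VI. Discussions on the Parameters and Constants

*Proof of Theorem 1, part 1.* Take $\delta_0=R/(C'T)$, where $C'\ge1$ is the constant in the regret bound of Theorem 8.

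In case (a), take $n=1$. Since $R_*\ge a_*T/(k+1)$, a large enough $C$ gives $\delta_0\ge a_*$. This implies all conditions of Theorem 8, because $\alpha_k\le2$ and $W/T\le a_*^2$. Also $b=B+1$, so Lemma 3 gives the queue bound.

In case (b), take $k=k_T$ and $n=\lfloor Q/(6B)\rfloor\ge Q/(12B)$. Since $b\le3B$, Lemma 3 again gives the queue bound. For $x\in[1/T,1]$, the choice of $k$ gives $x^{-\alpha_k}\le2/x$. Together with $T\ge B^4W$, this yields $a_*^{3-\alpha_k}\le2a_*^2\le2\sqrt{W/T}$. So Theorem 8 applies once $\delta_0\ge12R_*/T$, and its movement bound is $O(W/\delta_0)$.

*Part 2.* Proposition 9 gives $R\ge\sqrt{WT}/4$. For $R\le T/16$, it also gives $M\ge WT/(128R)$, which is the movement bound in case (b).

Put $F=Ba_*T$, so that $R_*=\sqrt{WT}+F/Q$. The horizon assumption gives $F\le WT$. Proposition 10 gives $R\ge F/(900Q)-Q$. If $Q^2\le F/1800$, this is at least $F/(1800Q)$. Otherwise $F/Q\le\sqrt{1800\,WT}$. In both cases $R\ge cR_*$.

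In case (a), it follows that $\bar R=O(kR)$. For $R\le cT$ with $c$ small enough, Proposition 11 then applies and gives the movement bound. ∎

**a) Static benchmarks.** For $V=0$ and fixed $B$, Theorem 1 gives the following orders. In the first three rows, $B$ must be large enough for case (a) to apply.

| Queue limit $Q$ | Least regret | Least movement at that regret |
|---|---|---|
| $1.5B$ | $T^{2/3}$ | $T^{2/3}$ |
| $2.5B$ | $T^{2/3}$ | $T^{4/9}$ |
| $3.5B$ | $T^{2/3}$ | $T^{8/21}$ |
| $T^\kappa$, $0<\kappa\le1/6$ | $T^{2/3-\kappa}$ | $T^{1/3+\kappa}$ |
| $T^\kappa$, $\kappa\ge1/6$ | $T^{1/2}$ | $T^{1/2}$ |

**b) Scope.** The result is a dimension-free minimax statement, and the lower bounds use a dimension that grows with $T$. They also use $B\ge1$, so they make no claim about benchmarks that must be feasible in every slot. Algorithm 1 needs $T$, $B$, $V$ and $\epsilon$ as inputs. Theorem 1 does not settle the transition ranges near $Q=kB$ that case (a) omits, or the best dependence on $N$ and $\epsilon$.

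## Appendix: Missing Proofs in Section IV

*Proof of Lemma 2.* If $e_t>0$, a maximizing $i$ satisfies
$$\langle\nabla g_t^i(X_t),S_t-\hat x\rangle=\ell_t^i(S_t)-\ell_t^i(\hat x)\ge e_t+\epsilon/2.$$
By (2), the update lowers $\frac12\|S-\hat x\|^2\le\frac12$ by at least $\epsilon e_t/2+\epsilon^2/8$. Hence $\sum_te_t\le1/\epsilon$. There are at most $4/\epsilon^2$ updates, each of length at most $\epsilon/2$.

Next, $\ell_t^i(S_t)\le g_t^i(S_t)\le1-\epsilon$. So $e_t\le1$ and $\hat g_t^i\in[-2,1]$. Finally,
$$g_t^i(X_t)=(1-r_t)\ell_t^i(Z_t)+r_t\ell_t^i(S_t)\le(1-r_t)\ell_t^i(Z_t)+e_t-\epsilon r_t/2,$$
which is (3). ∎

*Proof of Lemma 4.* Write $\omega_t=\int_0^\infty\mathbf 1\{\omega_t>z\}\,dz$. On each maximal interval of $\{t:\omega_t>z\}$, the sum of $g_t^i(u_t)$ is at most $B$. The number of these intervals integrates to $\sum_t[\omega_t-\omega_{t-1}]_+$. This proves (5).

For (6), use the weights $1-r_t$ on $I$, and let $z\in(0,1)$. Consecutive maximal intervals of $\{t\in I:r_t<1-z\}$ are separated by a maximal run on which $r_t\ge1-z$. By the definition of $r_t$, such a run has at least $H$ slots. The number of intervals is therefore at most
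$$1+|\{t\in I:r_t\ge1-z\}|/H.$$
Integrating over $z$ gives $1+\sum_{t\in I}r_t/H$. Since $B/H\le\epsilon/4$, (6) follows. ∎

## References

[1] E. Tampubolon and H. Boche, "Robust online learning for resource allocation - beyond Euclidean projection and dynamic fit," arXiv:1910.09282, 2019.

[2] M. J. Neely and H. Yu, "Online convex optimization with time-varying constraints," arXiv:1702.04783, 2017.

[3] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," NeurIPS, 2024.

[4] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, "Cautious regret minimization: Online optimization with long-term budget constraints," ICML, 2019.

[5] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," JMLR, 2009.

[6] T. Chen, Q. Ling, and G. B. Giannakis, "An online convex optimization approach to proactive network resource allocation," IEEE Trans. Signal Process., 2017.

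[7] V. Aggarwal, "Constrained online learning with noisy constraint values," arXiv:2609.06921, 2026.

[8] M. Abdullah, G. Iosifidis, S. E. Elayoubi, and T. Chahed, "Dynamic optimistic constrained OCO with memory via delay equivalence," arXiv:2611.08302, 2026.

[9] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," NeurIPS, 2018.

[10] G. Wang, Y. Wan, T. Yang, and L. Zhang, "Online convex optimization with continuous switching constraint," NeurIPS, 2021.

[11] R. Patel, "When is tracking affordable? A movement-budget feasibility threshold for dynamic regret," arXiv:2611.02812, 2026.

[12] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," JMLR, 2012.

[13] M. R. Zhang, J. Lucas, G. Hinton, and J. Ba, "Lookahead optimizer: k steps forward, 1 step back," NeurIPS, 2019.

[14] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," Ann. Statist., 2016.
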